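# Peak Estimation in Nonparametric Regression with Berkson Errors of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extent to which measurement error bias can be removed at the peak of a regression curve is determined. The design is equally spaced, the response errors are normal, and the curve is bounded, has Hölder smoothness $s\ge2$, and has a well-separated quadratic maximum in the interior. The Berkson errors have an unknown distribution with mean zero and variance $\sigma_v^2$ below a fixed constant. With $\ell=\log\log n/\log n$, the minimax root mean square error for the height of the peak is shown to be of order
$$n^{-s/(2s+1)}+\min(\sigma_v^2,\ell^2)\,\ell^{s-2}.$$
Thus the height can be estimated consistently for fixed $\sigma_v$, but no correction improves on the order $\sigma_v^2$ by more than a logarithmic factor. The lower bound holds when both error variances are known, and the estimator attaining it uses neither. Minimax rates are also found for the location of the peak and for the value of the curve at a fixed point.

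**Key Words:** errors in variables, bias correction, minimax rate, moment matching

## 1. Introduction

In many controlled experiments the most important feature of the response curve is its maximum. Suppose that an instrument is set at $X_i=i/n$ and that the responses are
$$Y_i=m(X_i-\sigma_vv_i)+\epsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$
where $E(v_i)=0$ and $E(v_i^2)=1$. This is the model of Berkson (1950). Perera and Schucany (n.d.) showed that for small $\sigma_v$ the kernel estimator of Priestley and Chao (1972) acquires the additional bias
$$\beta(x)\approx\tfrac12\sigma_v^2m''(x), \tag{1.2}$$
and they singled out peaks and valleys as the troublesome places. They proposed subtracting an estimate of $\beta$. Assuming that a suitable one exists, they obtained the error-free mean square rate $n^{-4/5}$. We ask what any correction can achieve when the error distribution is restricted only by its first two moments.

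Later work on (1.1) generally uses more information. Delaigle, Hall and Qiu (2006) and Proksch, Bissantz and Holzmann (2020) invert the convolution with a known error density. Meister (2010) obtains logarithmic rates for normal errors. Wang (2004) assumes parametric forms, and Schennach (2013) allows an unknown distribution but needs an instrumental variable. Small-error asymptotics in other models are studied by Rimal and Pensky (2018) and Evdokimov and Zeleneev (2024). For peak estimation with error-free predictors, see Müller (1989), Belitser, Ghosal and van Zanten (2012), and Akhavan, Gogolashvili and Tsybakov (2022). We know of no earlier minimax result for a peak under Berkson errors of unknown distribution.

Several of our tools have precedents. The height of a peak is the endpoint of a distribution observed with noise, a problem treated by Goldenshluger and Tsybakov (2004). Unbiased estimation of polynomials, paired with moment matching for lower bounds, follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our pilot estimator projects sample moments onto a model, as in Wu and Yang (2020). Chen, Huang and Huang (1996) locate a peak by averaging the design points with the largest responses, and we use a smoothed form of that idea.

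Section 2 states the assumptions and gives the identity that makes correction possible. Section 3 gives lower bounds for all estimators. Section 4 constructs corrected estimators that attain them. The proofs are in the Appendix.

## 2. Berkson Models with a Peak

For $r>0$, let $j$ be the largest integer strictly below $r$. Let $\|f\|_r$ be the maximum of $\|f\|_\infty,\ldots,\|f^{(j)}\|_\infty$ and the Hölder constant of order $r-j$ of $f^{(j)}$, all taken over the real line. Put $\|f\|_0=\|f\|_\infty$. Say that $f$ has a *$c$-peak* at $\theta$ if
$$f(x)\le f(\theta)-c\min\{(x-\theta)^2,1\}\quad\text{for all real }x.$$
Lower local maxima are allowed. Fix $s\ge2$, $c_0>0$ and $L\ge15c_0$, and assume the following.

**(A1)** $\|m\|_s\le L$, and $m$ has a $c_0$-peak at some $\theta\in[1/4,3/4]$. Its height is $M=m(\theta)$.

**(A2)** The $U_i=\sigma_vv_i$ are iid with mean zero and variance $\sigma_v^2$, where $0\le\sigma_v\le\sigma_0$. Here $\sigma_0\le1/32$ is a sufficiently small positive constant depending only on $s,L,c_0$.

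**(A3)** The $\epsilon_i$ are iid $N(0,\sigma_\epsilon^2)$, independent of the $U_i$, with $0<\sigma_\epsilon\le1$.

The variance $\sigma_v^2$ may be fixed or may vary with $n$. Fix $x_0\in[1/4,3/4]$. For $T$ equal to $M$, $\theta$ or $m(x_0)$, define
$$R_n(T)=\inf_{\hat T}\,\sup\,\{E(\hat T-T)^2\}^{1/2}.$$
The supremum is over the curves in (A1) and the distributions in (A2) with the given $\sigma_v$. The estimator may depend on $\sigma_v$ and $\sigma_\epsilon$.

The mean response at setting $x$ is $g(x)=Em(x-U)$. The exact measurement error bias is therefore
$$\beta(x)=g(x)-m(x)=E\,U^2\!\int_0^1(1-t)\,m''(x-tU)\,dt,\qquad \|\beta\|_{s-2}\le\tfrac12L\sigma_v^2. \tag{2.1}$$

Although the errors distort the mean curve, they have a much simpler effect on the pooled responses. Fix a $C^\infty$ function $0\le\chi\le1$ that equals 1 on $[1/8,7/8]$ and vanishes outside $I=[1/16,15/16]$. For every polynomial $Q$,
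$$\int\chi(x)\,EQ\{m(x-U)\}\,dx=\int a(x)\,Q\{m(x)\}\,dx,\qquad a(x)=E\chi(x+U). \tag{2.2}$$
The curve on the right is $m$ itself. The errors enter only through the smooth weight $a$. Taylor's formula and Chebyshev's inequality give
$$\|a-\chi\|_{s-2}+\int|a-\chi|\le C\sigma_v^2,\qquad a(x)\ge\tfrac34\ \text{ for }|x-\theta|\le\tfrac1{16}. \tag{2.3}$$

This suggests a correction. Pooled responses estimate $\int aQ(m)$, and a kernel smoother estimates $\int\chi Q(g)$. Their difference carries information about the average of $\beta$ with weight $Q'(g)$. At the highest peak this weight can be concentrated near a single point.

## 3. Limits of Bias Correction

The first theorem applies to every estimator. Recall that $\ell=\log\log n/\log n$.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) There are $c>0$ and $n_0$, depending only on $s,L,c_0,\sigma_\epsilon$, such that for $n\ge n_0$ and all $0\le\sigma_v\le\sigma_0$,*
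$$R_n(M)\ge c\,\{n^{-s/(2s+1)}+\min(\sigma_v^2,\ell^2)\,\ell^{s-2}\}, \tag{3.1}$$
$$R_n(\theta)\ge c\,\{n^{-(s-1)/(2s+1)}+\sigma_v^2+\min(\sigma_v,\ell)^{s-1}\}, \tag{3.2}$$
$$R_n(m(x_0))\ge c\,\{n^{-s/(2s+1)}+\sigma_v^2\}. \tag{3.3}$$
*The terms involving $\sigma_v$ remain lower bounds for every design in $[0,1]$, including replicated and sequential designs.*

*(b) If $\sigma_v>0$ is fixed and $v_i$ is known to be standard normal, the minimax root mean square error for $M$ is still at least $c\,\ell^s$ for all large $n$.*

*(c) Suppose that the variance condition in (A2) is replaced by $E|U_i|^q\le\sigma_v^q$, where $2\le q\le s$. Then the minimax root mean square error for $M$ is at least $c_q\min(\sigma_v,\ell)^q\,\ell^{s-q}$ for all large $n$.*

For $s=2$, a uniform mean square error of order $n^{-4/5}$, either at a fixed point or at the peak, requires $\sigma_v=O(n^{-1/5})$. In that range the uncorrected estimator already has this rate. Hence no correction can extend the range uniformly under (A1)–(A3), even with $\sigma_v$ known.

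The example behind (3.1) has errors that lie on a lattice of spacing about $\ell$ with an unknown offset. A ripple in $m$ with the same period is not blurred by these errors. It is only translated by the offset. We construct the lattice distributions so that the rest of the curve reveals almost nothing about the offset. The phase of the ripple, and with it the height of the peak, then remains uncertain.

## 4. Asymptotic Optimality

The corrected estimators are built in three steps. The positive constants $\eta$, $\eta'\le1/2$ and $C_1$ below depend only on $s,L,c_0$ and are chosen in the proof.

*Kernel estimator.* Let $K$ be a $C^\infty$ kernel supported on $[-1,1]$, with integral 1 and vanishing moments of orders $1,\ldots,\lceil s\rceil$. Put
$$\hat m(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)Y_i,\qquad h=n^{-1/(2s+1)}.$$
Let $\bar\theta$ maximize $\hat m$ on $I$. Let $\hat m_L$ be $\hat m$ truncated to $[-L,L]$, and let $\bar M=\max_I\hat m_L$.

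*Pilot estimator.* Put
$$\alpha=\frac1{24s+12},\qquad J=\lfloor\alpha/\ell\rfloor,\qquad N_1=\frac{J}{8\sqrt{2L}},\qquad D=\eta'N_1.$$
For $0\le j\le J$, define the sample and model moments
$$\hat\mu_j=\frac1n\sum_i\chi(X_i)Y_i^j,\qquad \mu_j=\int a(x)\,E\{m(x)+\epsilon\}^j\,dx.$$
Consider all triples consisting of a curve in (A1), a centered error distribution with variance at most $\sigma_0^2$, and a response variance in $[0,1]$. Choose one that minimizes $\max_j|\hat\mu_j-\mu_j|$ to within $n^{-1/2}$. The choice can be made measurably from a countable family with dense moment vectors. Call its height $\tilde M$ and its response variance $\tilde t$.

*Correction.* Fix a $C^\infty$ probability density $\rho$ supported on $[1/2,1]$, and define the entire functions
$$\Psi_0(u)=\Big\{\frac{\sin(\sqrt u/6)}{\sqrt u/6}\Big\}^6,\qquad \Psi_1(u)=\int\rho(\xi)\cos(\xi\sqrt u)\,d\xi.$$
Let $P_k$ be the Taylor polynomial of $\Psi_k$ at zero of degree $J$. Let $Z$ be an auxiliary standard normal variable, and set
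$$\hat S_{k,N}(z,t)=\frac Nn\sum_i\chi(X_i)\,E_ZP_k\{N^2(z-Y_i+\sqrt{-t}\,Z)\},$$
$$\hat T_N=N\int\chi(x)\,P_1\{N^2(\bar M-\hat m_L(x))\}\,dx.$$
The first expression is a real polynomial in $(z,t)$, because the odd moments of $Z$ vanish.

For $s>2$, let $(\hat M,\hat t)$ minimize
$$\max_{N\in\{D,2D\}}|\hat S_{1,N}(z,t)-\hat T_N|\quad\text{over}\quad|z-\tilde M|\le\eta D^{-2},\ \ |t-\tilde t|\le\eta D^{-4}. \tag{4.1}$$
For $s=2$, let $\hat M$ be the point of $[\tilde M-\eta D^{-2},\tilde M+\eta D^{-2}]$ nearest to $\bar M$.

For $s\ge3$, put $\hat\theta=\bar\theta$. For $2\le s<3$, define $\hat S^*$ like $\hat S$ but with $X_i\chi(X_i)$ in place of $\chi(X_i)$, and put
$$\check\theta=\hat S^*_{0,D}(\tilde M,\tilde t)\big/\hat S_{0,D}(\tilde M,\tilde t).$$
This ratio is truncated to $[0,1]$ and is taken to be $1/2$ if undefined. Let $\hat\theta$ be the point of $[\check\theta-C_1\ell^{s-1},\check\theta+C_1\ell^{s-1}]$ nearest to $\bar\theta$.

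**Theorem 2.** *Assume (A1)–(A3). There are $C$ and $n_0$, depending only on $s,L,c_0$, such that for $n\ge n_0$ and all $0\le\sigma_v\le\sigma_0$, the root mean square errors of $\hat M$, $\hat\theta$ and $\hat m(x_0)$ are at most $C$ times the expressions in braces in (3.1), (3.2) and (3.3), respectively. These expressions are therefore the minimax rates. The estimators do not use $\sigma_v$, $\sigma_\epsilon$ or the distribution of $v_i$.*

For $\sigma_v\le\ell$, the correction reduces the measurement error term at the peak from $\sigma_v^2$ to $\sigma_v^2\ell^{s-2}$. It does so without estimating either factor in (1.2).

For fixed $\sigma_v>0$ the rate is $\ell^s$. By Theorem 1(b), this could not be improved even if the errors were known to be normal. For comparison, inverting a normal convolution resolves frequencies only up to order $(\log n)^{1/2}$, which corresponds to an error of order $(\log n)^{-s/2}$.

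## 5. Conclusions

When only the mean and variance of a Berkson error are specified, the worst-case error at a fixed point cannot be brought below order $\sigma_v^2$. The height of the peak behaves differently, even though the curvature there guarantees a bias of that order for the kernel estimator. Under (A1)–(A3) it can be estimated consistently without repeats, instruments or an error density, and Theorems 1 and 2 give the exact order of the gain. The same holds for the deepest valley, by a change of sign.

The construction establishes rates and is not tuned for practical sample sizes. It uses normal response errors and the constants $s,L,c_0$. For $q>2$, Theorem 2 shows that the bound in Theorem 1(c) is sharp when $\sigma_v\ge\ell$. We have not proved that it is sharp for smaller $\sigma_v$.

## 6. Appendix

Throughout, $\sigma=\sigma_v$ and $n$ is large. The positive constants $c,C$ may change from line to line. They do not depend on $n$, $\sigma$, the curve or the error distribution. We write $\operatorname{sinc}x=(\sin x)/x$.

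### 6.1 Proof of Theorem 1

**Lemma 1.** *Let $\|f\|_r\le L$ for some $r>2$, and let $f$ have a $c_1$-peak at $\theta$. If $e\in C^2$ and $\|e\|_2$ is below a positive constant depending only on $r,L,c_1$, then $f+e$ has a $(c_1/2)$-peak at a point $\theta'$ with $|\theta'-\theta|\le\|e'\|_\infty/c_1$.*

*Proof.* Since $f''(\theta)\le-2c_1$, we have $f''\le-3c_1/2$ on an interval of fixed radius about $\theta$. On that interval $(f+e)''\le-c_1$. This gives a critical point $\theta'$ within the stated distance, and the peak inequality on the interval. Outside the interval,
$$(f+e)(\theta')-(f+e)(x)\ge c_1\min\{(x-\theta)^2,1\}-2\|e\|_\infty\ge\tfrac12c_1\min\{(x-\theta')^2,1\}$$
when $\|e\|_2$ is small. ∎

The next lemma uses Poisson summation in a way familiar from quantization theory; see Widrow and Kollár (2008). The additional feature needed here is that the moments shrink with the offset.

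**Lemma 2.** *Let $q\ge2$ and $0<d\le1/2$. There are centered random variables $V_+\in\mathbb Z+d$ and $V_-\in\mathbb Z-d$, with $E|V_\pm|^q\le C_qd$, whose characteristic functions agree on $[-1,1]$.*

*Proof.* Fix an even integer $r>q+1$, and put
$$f(x)=\operatorname{sinc}(\pi x)\operatorname{sinc}^r(x/r)+Ad\sum_{k=-1}^1\operatorname{sinc}^r\{(x+k)/r\}.$$
The sum lies between two positive multiples of $(1+|x|)^{-r}$. Let $|t|\le d$. The first term is positive at $x=t$. At $x=j+t$, for an integer $j\ne0$, its absolute value is at most $Cd(1+|j|)^{-r}$. Hence, for a large constant $A$, all $f(j+t)$ are nonnegative, and $f(j+t)\le Cd(1+|j|)^{-r}$ for $j\ne0$.

The transform $\hat f(\xi)=\int f(x)e^{\mathrm i\xi x}dx$ vanishes for $|\xi|>\pi+1$. Since $2\pi-1>\pi+1$, Poisson summation gives
$$\sum_jf(j+t)e^{\mathrm i\xi(j+t)}=\hat f(\xi),\qquad|\xi|\le1.$$
In particular, $\hat f(0)=\sum_jf(j)\ge1$. Place mass $f(j+t)/\hat f(0)$ at $j+t$. These probability distributions have $q$th absolute moments at most $C_qd$ and a common characteristic function on $[-1,1]$. Their common mean is zero, by symmetry at $t=0$. Take $t=\pm d$. ∎

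We use three elementary facts.

First, suppose that two parameter choices give data distributions at total variation distance at most $1/2$. Then the minimax root mean square error is at least one quarter of the difference between their targets.

Second, error variances smaller than $\sigma^2$ may be used. Mixing in a suitable symmetric two-point distribution with probability $n^{-2}$ makes the variance exactly $\sigma^2$ and changes the distribution of the data by at most $1/n$.

Third, if $\xi_\pm$ are bounded and $p_\pm$ are the densities of $\xi_\pm+\epsilon$, then the Cauchy–Schwarz inequality and the Hermite expansion give
$$\Big(\int|p_+-p_-|\Big)^2\le\sum_{j\ge1}\frac{(E\xi_+^j-E\xi_-^j)^2}{j!\,\sigma_\epsilon^{2j}}. \tag{6.1}$$
If $|\xi_\pm|\le L$, the terms with $j>5/\ell$ sum to at most $n^{-5+o(1)}$, by Stirling's formula.

Choose $\theta_0\in\{0.4,0.6\}$ with $|x_0-\theta_0|\ge0.1$, and put $B(x)=14c_0\operatorname{sinc}(x-\theta_0)$. Then $\|B\|_r\le14c_0$ for every $r\ge2$. Also $B$ has a $2c_0$-peak, because $1-\operatorname{sinc}x\ge\min(x^2,1)/7$. By Lemma 1, $B+e$ satisfies (A1) whenever $e$ is smooth and $\|e\|_s$ is small. Below, $\gamma>0$ is a small constant.

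*The measurement error term for the height.* Let $0<\delta\le\ell/5$ and $0<d\le1/16$. Define
$$W(x)=\gamma\delta^s\sin\{2\pi(x-\theta_0)/\delta\},\qquad m_\pm(x)=B(x)+W(x\pm\delta d),\qquad U_\pm=\delta V_\pm.$$
Since $\|W\|_s\le C\gamma$, both curves satisfy (A1). By periodicity,
$$m_\pm(x-U_\pm)=B(x-U_\pm)+W(x). \tag{6.2}$$

The function $B^j$ is the Fourier transform of a finite measure on $[-j,j]$. Lemma 2 therefore gives $EB(x-U_+)^j=EB(x-U_-)^j$ for every $x$ and every $j\le1/\delta$. By (6.1) and (6.2), the two response distributions at any setting are within $n^{-2}$ in total variation. Coupling the observations one at a time shows that the two data distributions are within $1/n$ under any design, sequential or not.

Let $M(t)$ and $\theta(t)$ be the height and location of the peak of $B+W(\cdot+t)$. Lemma 1 gives $|\theta(t)-\theta_0|\le C\gamma\delta^{s-1}\le\delta/16$. For $|t|\le\delta/16$, it follows that
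$$M'(t)=W'(\theta(t)+t)\ge c\,\delta^{s-1}.$$
The heights of $m_\pm$ thus differ by at least $c\,\delta^sd$. For $\sigma>0$, take
$$\delta=\ell/5,\qquad d=\min\{1/16,\ \sigma^q/(C_q\delta^q)\}.$$
Then $E|U_\pm|^q\le\sigma^q$. This proves (c), and with $q=2$ it gives the second term of (3.1).

*The last term of (3.2).* Repeat the construction with cosine in place of sine, $d=1/16$, and $\delta=c\min(\sigma,\ell)$, where $c$ is small enough that $EU_\pm^2\le\sigma^2$ and $\delta\le\ell/5$. The curves $m_\pm$ are now mirror images about $\theta_0$, and $|m_\pm'(\theta_0)|\ge c\,\delta^{s-1}$. Their second derivatives are bounded by $L$, so their peaks are at least $c\,\delta^{s-1}$ apart.

*The terms $\sigma^2$ in (3.2) and (3.3).* Multiply $B$ by a sufficiently wide smooth cutoff. This gives a curve $B_0$ that satisfies (A1), equals $B$ on $[-1,2]$, and vanishes outside $[-b+1,b-1]$ for some constant $b$.

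Let $U_\pm$ equal $\pm b$ with probability $\sigma^2/(b^2+\sigma^2)$, and $\mp\sigma^2/b$ otherwise. These variables are centered with variance $\sigma^2$. Put $m_\pm(x)=B_0(x\mp\sigma^2/b)$. For $x\in[0,1]$, the variable $m_\pm(x-U_\pm)$ equals $0$ or $B_0(x)$, with probabilities that do not depend on the sign. The data distributions are therefore identical under every design. The peak locations differ by $2\sigma^2/b$, and the values at $x_0$ differ by at least $c\sigma^2$.

*The error-free terms.* Take $U=0$, $h=n^{-1/(2s+1)}$, and a smooth compactly supported $\phi$ with $\phi(0)=\phi'(0)=1$. Compare $B$ with $B+\gamma h^s\phi\{(\cdot-\theta_0)/h\}$. The Kullback–Leibler divergence is at most $C\gamma^2$. The heights differ by at least $\gamma h^s$ and the locations by at least $\gamma h^{s-1}/L$. Centering the perturbation at $x_0$ handles $m(x_0)$. This completes (a).

*Normal errors.* Take $\delta=\ell/5$ and $m_\pm=B\pm W$, with the cosine version of $W$. Both peaks are at $\theta_0$, by symmetry and uniqueness, so the heights differ by $2\gamma\delta^s$.

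Only odd powers of $W$ occur in $m_+^j-m_-^j$. For $j\le1/\delta$, this difference is therefore the Fourier transform of a measure of total variation at most $2L^j$ supported on $|\xi|\ge5/\delta$. The $j$th moments of $m_\pm(x-U)$ differ by at most $2L^j\exp\{-25\sigma^2/(2\delta^2)\}$. For fixed $\sigma>0$, the right side of (6.1) is then $o(n^{-4})$. This proves (b). ∎

### 6.2 Proof of Theorem 2

*Bounds for the polynomials.* For complex $r$,
$$|\Psi_k(r^2)|\le C(1+|r|)^{-6}e^{|\operatorname{Im}r|}.$$
This is immediate for $k=0$ and follows by integration by parts for $k=1$. Cauchy's inequality on the circle of radius $4|w|$ then gives $|P_k(w)-\Psi_k(w)|\le C4^{-J}e^{2\sqrt{|w|}}$. Hence, for complex $w$,
$$|P_k(u+w)-\Psi_k(u+w)|\le Ce^{-J}e^{2\sqrt{|w|}},\qquad|u|\le J^2/64=2LN_1^2. \tag{6.3}$$
For $u\ge0$ we have $|\operatorname{Im}\sqrt{u+w}|\le\sqrt{|w|}$ and $1+u\le(1+|u+w|)(1+|w|)$. Together with (6.3), this gives
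$$|\Psi_k(u+w)|+|P_k(u+w)|\le C(1+u)^{-3}e^{2\sqrt{|w|}},\qquad0\le u\le2LN_1^2. \tag{6.4}$$
By Cauchy's inequality, (6.3) and (6.4) also hold for the first two derivatives.

Suppose that $f$ has a $(c_0/2)$-peak, that $\|A\|_\infty+\int|A|\le C$, and that $N\ge1$ and $\Delta\ge0$. Splitting the integral at distance 1 from the peak gives
$$N\int|A(x)|\,\{1+N^2(\Delta+\max f-f(x))\}^{-3}dx\le C(1+N^2\Delta)^{-5/2}. \tag{6.5}$$

*The pooled moments.* Define $\hat\mu_j^*$, $\mu_j^*$ and $a^*$ by using $x\chi(x)$ in place of $\chi(x)$. For $j\le J$, the function $\chi(x)E\{m(x-U)+\epsilon\}^j$ has Lipschitz constant at most $(CJ)^J=n^{\alpha+o(1)}$. By (2.2), the bias of $\hat\mu_j$ is at most $n^{\alpha-1+o(1)}$.

For each fixed $p\ge2$, the Marcinkiewicz–Zygmund inequality bounds the $L^p$ norm of $\hat\mu_j-E\hat\mu_j$ by $n^{\alpha-1/2+o(1)}$. The same bounds hold for the starred moments. Markov's inequality with large $p$ shows that the event
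$$\Omega=\Big\{\max_{j\le J}\big(|\hat\mu_j-\mu_j|+|\hat\mu_j^*-\mu_j^*|\big)\le n^{2\alpha-1/2}\Big\}$$
has probability at least $1-1/n$. The estimators $\hat M$ and $\hat\theta$ are bounded, so the complement of $\Omega$ contributes only $O(n^{-1/2})$ to their risks.

For a polynomial $P$, we have $EP(u+\sqrt\nu Z)=\exp(\tfrac\nu2\,d^2/du^2)P(u)$ for every complex $\nu$. Variances therefore add in such expressions, whatever their signs. Put
$$S_{k,N}(\zeta,\nu)=N\int a(x)\,EP_k\{N^2(M-m(x))+\zeta+\sqrt\nu Z\}\,dx.$$

Let $1\le N\le N_1$, $|z|\le L+1$ and $|t|\le2$. The absolute values of the coefficients of the polynomial $y\mapsto NE_ZP_k\{N^2(z-y+\sqrt{-t}Z)\}$ sum to at most $(CJ)^{3J+2}\le n^{4\alpha}$. Since $n^{6\alpha-1/2}=h^s$, on $\Omega$ we have, simultaneously for these $N,z,t$,
$$\big|\hat S_{k,N}(z,t)-S_{k,N}\{N^2(z-M),\,N^4(\sigma_\epsilon^2-t)\}\big|\le h^s. \tag{6.6}$$
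The same holds for $\hat S^*$, with $a^*$ in place of $a$.

**Lemma 3.** *On $\Omega$, $|\tilde M-M|\le CN_1^{-2}$ and $|\tilde t-\sigma_\epsilon^2|\le CN_1^{-4}$.*

*Proof.* The true and fitted triples have moments within $3n^{2\alpha-1/2}$ of each other. Label them 0 and 1 so that their response variances satisfy $t_0\ge t_1$. Put $\omega=\sqrt{t_0-t_1}$, $\Delta=M_1-M_0$, and
$$H_0=N\int a_0\,E\Psi_0\{N^2(M_1-m_0-\omega Z)\},\qquad H_1=N\int a_1\Psi_0\{N^2(M_1-m_1)\}.$$
Apply the coefficient bound with $k=0$ and $(z,t)=(M_1,t_1)$, and then use (6.3). For every fixed $\Lambda$, this gives $H_0-H_1=o(1)$ uniformly over $1\le N\le N_1$ with $N^2\omega\le\Lambda$.

The function $\Psi_0$ is nonnegative on the real line, and $\Psi_0(u)\ge c(2-u)$ for $u\le1$. Within distance $c/N$ of either peak, $N^2(M_i-m_i)\le1$ and $a_i\ge3/4$. These facts and (6.5) give
$$c\le H_1\le C,\qquad H_0\ge cN^2E(\omega Z-\Delta)_+, \tag{6.7}$$
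with constants independent of $\Lambda$. We now make three choices of $N$.

First take $N^{-2}=\max(\omega,N_1^{-2})$. If $\Delta>0$, then (6.4) and (6.5) give $H_0\le C(1+N^2\Delta)^{-5/2}$. Since $H_0\ge c-o(1)$, we conclude that
$$\Delta\le C_2\max(\omega,N_1^{-2}).$$
This inequality is trivial if $\Delta\le0$.

Next suppose that $\omega\ge\Lambda N_1^{-2}$ with $\Lambda\ge1$, and take $N^2=\Lambda/\omega$. Then (6.7) gives $c\Lambda E(Z-C_2)_+\le C+o(1)$, which is false for a sufficiently large fixed $\Lambda$. Thus $\omega<\Lambda N_1^{-2}$ and $\Delta\le CN_1^{-2}$.

Finally take $N=N_1$. Since $E(\omega Z-\Delta)_+\ge-\Delta$, (6.7) gives $-\Delta\le CN_1^{-2}$. ∎

Once $\eta$ has been fixed, choose $\eta'$ so small that on $\Omega$
$$|\tilde M-M|\le\eta D^{-2},\qquad|\tilde t-\sigma_\epsilon^2|\le\eta D^{-4}. \tag{6.8}$$
The requirements placed on $\eta$ below do not depend on $\eta'$. Note that $D$ is of order $1/\ell$.

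*The kernel estimator.* Let $e=\hat m-g$. Since $\|g\|_s\le L$, Taylor's formula, a Riemann sum approximation and the Marcinkiewicz–Zygmund inequality give
$$\|e^{(j)}(x)\|_{L^8}\le C\{h^{s-j}+(nh^{j+1})^{-1}+(nh^{2j+1})^{-1/2}\}\le Ch^{s-j}$$
for $j=0,1,2$ and $x\in I$ (almost every $x$ if $j=s=2$). With (2.1), the case $j=0$ proves the assertion for $\hat m(x_0)$.

For fixed $y\in I$, put $\Gamma(y)=\sup_{x\in I,\,x\ne y}|e(x)-e(y)|/|x-y|$. On $|x-y|\le h$, the ratio is at most $|e'(y)|$ plus the integral of $|e''|$ over that set, which has $L^8$ norm at most $Ch^{s-1}$. On $kh\le|x-y|\le(k+1)h$, integrating $|e'|$ shows that the supremum of the ratio has $L^8$ norm at most $Ch^{s-1}/k$. Summing eighth powers gives $\|\Gamma(y)\|_{L^8}\le Ch^{s-1}$.

If a nonrandom $f$ has a $(c_0/2)$-peak at $y\in I$, then
$$e(y)\le\max_I(f+e)-\max f\le e(y)+\Gamma(y)^2/(2c_0).$$
Since $2s-2\ge s$, it follows that
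$$\big\|\max_I(f+e)-\max f\big\|_{L^4}\le Ch^s. \tag{6.9}$$
Taking $f=m$ and using (2.1) gives $\|\bar M-M\|_{L^2}\le C(h^s+\sigma^2)$. For $s=2$, (6.8) implies $|\hat M-M|\le\min(|\bar M-M|,2\eta D^{-2})$ on $\Omega$. This proves the assertion for the height when $s=2$.

*The height when $s>2$.* The next lemma shows that, near a peak, $P_1'$ acts as a kernel of high order.

**Lemma 4.** *Let $s>2$, $\|f\|_s\le L$, and $\|A\|_{s-2}+\int|A|\le1$. Suppose that $f$ has a $(c_0/2)$-peak at $\vartheta$, and put $b_f=\{-f''(\vartheta)/2\}^{-1/2}$. For $1\le N\le N_1$, let*
$$F_j=N\int A(x)\,P_1^{(j)}\{N^2(f(\vartheta)-f(x))\}\,dx.$$
*There are nonzero constants $\kappa_1,\kappa_2$, depending only on $\rho$, such that, uniformly,*
$$F_0=O(N^{2-s}),\qquad F_1=\kappa_1b_fA(\vartheta)+O(N^{2-s}),\qquad F_2=\kappa_2b_fA(\vartheta)+O(N^{-\min(s-2,1)}).$$

*Proof.* By (6.3), we may replace $P_1$ by $\Psi_1$. The functions $\psi_j(r)=\Psi_1^{(j)}(r^2)$ are even and rapidly decreasing. All moments of $\psi_0$ vanish, because its Fourier transform vanishes near zero. Since $\psi_1(r)=\psi_0'(r)/(2r)$, symmetry and integration by parts show that all moments of $\psi_1$ of positive order vanish. The integrals $\int\operatorname{sinc}x\,dx=\pi$ and $\int(\sin x-x\cos x)x^{-3}dx=\pi/2$ give
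$$\kappa_1=\int\psi_1=-\frac\pi2\int\xi\rho(\xi)\,d\xi,\qquad\kappa_2=\int\psi_2=\frac\pi8\int\xi^3\rho(\xi)\,d\xi.$$

By rapid decrease, the integral may be restricted to a small fixed neighborhood of $\vartheta$. There, write $y=x-\vartheta$ and
$$G_0(y)=\frac{f(\vartheta)-f(x)}{y^2},\qquad G_1(y)=-\frac{f'(x)}{2y}.$$
Each is a polynomial with bounded coefficients plus $O(|y|^{s-2})$, and each equals $b_f^{-2}$ at zero. Substitute $r=y\sqrt{G_0(y)}$, for which $dx/dr=\sqrt{G_0}/G_1$. The variable $r$ is a polynomial in $y$, with linear coefficient $1/b_f$, plus $O(|y|^{s-1})$. Inverting that polynomial near zero shows that $y$ is a polynomial in $r$ plus $O(|r|^{s-1})$. Consequently
$$A(x)\,\frac{dx}{dr}=\Pi(r)+O(|r|^{s-2}),$$
where $\Pi$ is a polynomial of degree less than $s-2$, with bounded coefficients and $\Pi(0)=b_fA(\vartheta)$. Integrate against $N\psi_j(Nr)$, extend the polynomial part to the real line, and use the moments found above. ∎

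Define
$$T_N(f,A)=N\int A\,P_1\{N^2(\max f-f)\}.$$
We claim that for $1\le N\le N_1$,
$$|T_N(m,a)-T_N(g,\chi)|\le C\min(1,\sigma^2N^2)\,N^{2-s}. \tag{6.10}$$

Let $f_\lambda=m+\lambda\beta$ for $0\le\lambda\le1$. This is a convex combination of $m$ and $g$, so $\|f_\lambda\|_s\le L$. Also $\|\beta\|_2\le C\sigma^{\min(s-2,1)}$. By Lemma 1, if $\sigma_0$ is small, each $f_\lambda$ has a $(c_0/2)$-peak at some $\theta_\lambda\in I$. Lemma 4 now bounds each term on the left of (6.10) by $CN^{2-s}$.

For the other bound, (2.3) and Lemma 4 give $|T_N(m,a)-T_N(m,\chi)|\le C\sigma^2N^{2-s}$. The derivative of $\max f_\lambda$ with respect to $\lambda$ is $\beta(\theta_\lambda)$, and therefore
$$\frac d{d\lambda}T_N(f_\lambda,\chi)=N^3\int\chi(x)\{\beta(\theta_\lambda)-\beta(x)\}\,P_1'\{N^2(\max f_\lambda-f_\lambda(x))\}\,dx.$$
The weight $\chi\{\beta(\theta_\lambda)-\beta\}$ vanishes at $\theta_\lambda$. By (2.1), its norm in the sense of Lemma 4 is at most $C\sigma^2$. The derivative is thus $O(\sigma^2N^{4-s})$. Integrating over $\lambda$ proves (6.10).

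Next, (6.9) with $f=g$ shows that $\{\bar M-\hat m_L(x)\}-\{\max g-g(x)\}$ has $L^4$ norm at most $Ch^s$ for $x\in I$. Expand $P_1$ to first order, with its bounded second derivative in the remainder. By (6.4) and (6.5),
$$\|\hat T_N-T_N(g,\chi)\|_{L^2}\le C(N^2h^s+N^5h^{2s})\le CN^2h^s. \tag{6.11}$$

It remains to invert the equations in (4.1). By (6.4) and (6.5), the polynomial $S_{1,N}(\zeta,\nu)$ is bounded by a constant for complex $|\zeta|,|\nu|\le1$. Cauchy's inequality and Lemma 4 give, for $N\in\{D,2D\}$ and $|\zeta|,|\nu|\le1/2$,
$$S_{1,N}(\zeta,\nu)-T_N(m,a)=b_ma(\theta)\big\{(\kappa_1+o(1))\zeta+(\tfrac12\kappa_2+o(1))\nu\big\}+O(|\zeta|^2+|\nu|^2).$$

Put $\zeta=D^2(z-M)$ and $\nu=D^4(\sigma_\epsilon^2-t)$. The arguments in (6.6) are $(\zeta,\nu)$ for $N=D$ and $(4\zeta,16\nu)$ for $N=2D$. The matrix
$$\begin{pmatrix}\kappa_1&\kappa_2/2\\4\kappa_1&8\kappa_2\end{pmatrix}$$
has determinant $6\kappa_1\kappa_2\ne0$, and $b_ma(\theta)\ge c$. For sufficiently small $\eta$ and $|\zeta|,|\nu|\le2\eta$, we therefore have
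$$|S_{1,D}(\zeta,\nu)-T_D(m,a)|+|S_{1,2D}(4\zeta,16\nu)-T_{2D}(m,a)|\ge c(|\zeta|+|\nu|).$$

On $\Omega$, (6.8) shows that $(M,\sigma_\epsilon^2)$ is feasible in (4.1) and that every feasible point has $|\zeta|,|\nu|\le2\eta$. Comparing the minimizer with the true point and using (6.6) gives
$$D^2|\hat M-M|\le C\Big\{h^s+\max_{N\in\{D,2D\}}|\hat T_N-T_N(m,a)|\Big\}.$$
By (6.10) and (6.11),
$$\|\hat M-M\|_{L^2}\le C\{h^s+\min(D^{-2},\sigma^2)\,D^{2-s}\},$$
which is the asserted bound.

*The location.* Taylor's formula gives $\|\beta'\|_\infty\le C\sigma^{\min(s-1,2)}$. Since $\hat m(\bar\theta)\ge\hat m(\theta)$, the peak inequality gives $c_0|\bar\theta-\theta|\le\Gamma(\theta)+\|\beta'\|_\infty$. Hence
$$\|\bar\theta-\theta\|_{L^2}\le C\{h^{s-1}+\sigma^{\min(s-1,2)}\}. \tag{6.12}$$
This settles the case $s\ge3$.

Let $2\le s<3$ and work on $\Omega$. Put $G(u)=E_ZP_0(u+\zeta+\sqrt\nu Z)$, where $\zeta=D^2(\tilde M-M)$ and $\nu=D^4(\sigma_\epsilon^2-\tilde t)$. Both $|\zeta|$ and $|\nu|$ are at most $\eta$. By (6.4) and Cauchy's inequality, for $0\le u\le2LD^2$,
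$$|G(u)|+|G'(u)|\le C(1+u)^{-3},\qquad|G(u)-P_0(u)|\le C\eta(1+u)^{-3}.$$

By (6.6), the numerator and denominator of $\check\theta$ are within $h^s$ of
$$D\int a^*G\{D^2(M-m)\}\qquad\text{and}\qquad D\int a\,G\{D^2(M-m)\}.$$
For small $\eta$, the second quantity is at least $c$, by (6.3), (6.5) and the first inequality in (6.7).

The function $a^*(x)-\theta a(x)$ differs from $(x-\theta)\chi(x)$ by $O(\sigma^2)$ in both the supremum and $L^1$ norms. The region $|x-\theta|>1/8$ contributes $O(D^{-5})$ to the integrals. On the remaining region, pair the points $\theta\pm y$ and use $|m(\theta+y)-m(\theta-y)|\le Cy^s$. This yields
$$|\check\theta-\theta|\le C\Big\{h^s+\sigma^2+D^{-5}+D^3\int_0^\infty\frac{y^{s+1}\,dy}{(1+c_0D^2y^2)^3}\Big\}\le C_3(\sigma^2+\ell^{s-1}).$$

Take $C_1=2C_3$. If $\sigma\le\ell$, the interval defining $\hat\theta$ contains $\theta$, so $|\hat\theta-\theta|\le|\bar\theta-\theta|$ and (6.12) applies. If $\sigma>\ell$, then $|\hat\theta-\theta|\le C(\sigma^2+\ell^{s-1})$. In both cases the risk has the order in (3.2). ∎

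## References

Akhavan, A., Gogolashvili, D. and Tsybakov, A.B. (2022), Estimating the Minimizer and the Minimum Value of a Regression Function under Passive Design, arXiv:2211.16457.

Belitser, E., Ghosal, S. and van Zanten, H. (2012), Optimal Two-Stage Procedures for Estimating Location and Size of the Maximum of a Multivariate Regression Function, *Annals of Statistics*, 40, 2850-2876.

Berkson, J. (1950), Are There Two Regressions?, *Journal of the American Statistical Association*, 45, 164-180.

Cai, T.T. and Low, M.G. (2011), Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional, *Annals of Statistics*, 39, 1012-1041.

Chen, H., Huang, M.-N.L. and Huang, W.-J. (1996), Estimation of the Location of the Maximum of a Regression Function Using Extreme Order Statistics, *Journal of Multivariate Analysis*, 57, 191-214.

Delaigle, A., Hall, P. and Qiu, P. (2006), Nonparametric Methods for Solving the Berkson Errors-in-Variables Problem, *Journal of the Royal Statistical Society*, B68, 201-220.

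Evdokimov, K.S. and Zeleneev, A. (2024), Nonparametric Identification and Estimation with Non-Classical Errors-in-Variables, arXiv:2403.11309.

Goldenshluger, A. and Tsybakov, A. (2004), Estimating the Endpoint of a Distribution in the Presence of Additive Observation Errors, *Statistics and Probability Letters*, 68, 39-49.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), On Estimation of the $L_r$ Norm of a Regression Function, *Probability Theory and Related Fields*, 113, 221-253.

Meister, A. (2010), Nonparametric Berkson Regression under Normal Measurement Error and Bounded Design, *Journal of Multivariate Analysis*, 101, 1179-1189.

Müller, H.G. (1989), Adaptive Nonparametric Peak Estimation, *Annals of Statistics*, 17, 1053-1069.

Perera, N.D. and Schucany, W.R. (n.d.), Nonparametric Regression with Measurement Error, Technical Report SMU/DS/TR-278, Southern Methodist University.

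Priestley, M.B. and Chao, M.T. (1972), Non-Parametric Function Fitting, *Journal of the Royal Statistical Society*, B34, 385-392.

Proksch, K., Bissantz, N. and Holzmann, H. (2020), Simultaneous Inference for Berkson Errors-in-Variables Regression under Fixed Design, arXiv:2009.00936.

Rimal, R. and Pensky, M. (2018), Density Deconvolution with Small Berkson Errors, arXiv:1810.07016.

Schennach, S.M. (2013), Regressions with Berkson Errors in Covariates: A Nonparametric Approach, *Annals of Statistics*, 41, 1642-1668.

Wang, L. (2004), Estimation of Nonlinear Models with Berkson Measurement Errors, *Annals of Statistics*, 32, 2559-2579.

Widrow, B. and Kollár, I. (2008), *Quantization Noise*, Cambridge: Cambridge University Press.

Wu, Y. and Yang, P. (2020), Optimal Estimation of Gaussian Mixtures via Denoised Method of Moments, *Annals of Statistics*, 48, 1981-2007.
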